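\documentclass[a4paper]{article}

\usepackage{fullpage}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}

\newcommand{\ACK}{\textnormal{\textsc{Ack}}}
\newcommand{\Ack}{F_\omega}
\newcommand{\Obs}{\mathsf{Obs}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\el}{\mathsf{EL}}
\newcommand{\pump}{\mathsf{pump}}
\newcommand{\move}{\mathsf{move}}
\newcommand{\inc}{\mathit{inc}}
\newcommand{\dec}{\mathit{dec}}
\newcommand{\N}{\mathbb{N}}

\begin{document}

\title{A Short Proof that the Fixed Initial Credit Problem for
Partial-Observation Energy Games is \ACK-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
P\'erez proved that deciding the winner of an energy game with partial
observation and a given initial credit is \ACK-complete under
primitive-recursive reductions. We give a simpler proof. The hardness
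construction consists of five kinds of register assignments. Its soundness
follows from one lexicographic rank, and no bound on the energy that Eve can
gather is needed. It applies to blind games with weights in $\{-1,0,1\}$ and
initial credit $0$. The upper bound is proved directly, for all games. The only
result used without proof is the textbook simulation of Turing machines by
counter machines.
\end{abstract}

\section{Introduction}
An energy game is played forever on a finite weighted automaton. In each round
Eve names a letter and Adam follows a transition which carries it. Eve starts
with some credit, the weight of each transition is added to it, and she loses if
the total ever becomes negative. Under \emph{partial observation} she is not
told the current state, but only its class in a given partition. Such games
model a controller which has to manage a resource with imprecise sensors.

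Degorre et al.~\cite{ddgrt10} showed that it is undecidable whether some initial
credit lets Eve win. They also showed that the question is decidable when the
credit is part of the input. P\'erez~\cite{perez17} proved that this second
problem, the \emph{fixed initial credit problem}, is \ACK-complete, and that it
is hard already when Eve observes nothing. His upper bound invokes the length
function theorem of Figueira et al.~\cite{ffss11}. His lower bound simulates a
Minsky machine with five kinds of gadgets, which receive their energy from two
copies of a pump for the Ackermann function. It requires a proof that no misuse
of the pump yields more than the intended value. One could instead start from
the \ACK-hardness of termination for reset Petri nets~\cite{schnoebelen10}. That
only moves the work, since the proof of that result bounds weak computations of
both the Ackermann function and its inverse.

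\paragraph*{Contributions}
We reprove both bounds (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The main
simplification is in the lower bound. We reduce from machines which either halt
in Ackermannian time or do not halt at all. In the second case no amount of
energy helps Eve, so \emph{the output of the pump never has to be bounded}. It
is enough that she cannot pump forever. For the same reason, the game needs no
separate phases for pumping and simulating. Eve may pump or cheat on a
zero-check at any time, but either action lowers the same lexicographic rank.
She must therefore end up simulating the machine faithfully. The whole
construction is Figure~\ref{fig:program}. For the upper bound, we show that it
suffices for Eve to survive an explicit number of rounds, which we obtain by a
direct count.

\paragraph*{Related work}
What we add is the argument just described; its ingredients are known. Beliefs,
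and the idea of having Eve repeat a halting run forever, come
from~\cite{ddgrt10}. Simulating a machine on a budget which shrinks at every
error is the method of Mayr~\cite{mayr03} and Schnoebelen~\cite{schnoebelen10}
for lossy counter machines. Our pump uses the rewrite rules
of~\cite{schnoebelen10,perez17}. Putting an Ackermann pump in front of an
undecidability reduction goes back to Mayr and Meyer~\cite{mm81} and
Jan\v{c}ar~\cite{jancar01}, and our source problem is a form of the basic
complete problem in~\cite[Section~2.3.2]{schmitz16}. States of a
non-deterministic automaton serve as registers in P\'erez's pump, and in the
work of Hofman and Totzke on one-counter nets~\cite{ht14}. Finally, the two
counting arguments of Section~\ref{sec:bound} are coarse versions of
decompositions from~\cite[Sections~3 and~6]{ffss11}.

\section{Preliminaries}
\paragraph*{Games}
A \emph{game} $G=(Q,q_0,\Sigma,\Delta,w,\Obs)$ has a finite set $Q$ of states,
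an initial state $q_0$, a finite non-empty alphabet $\Sigma$, transitions
$\Delta\subseteq Q\times\Sigma\times Q$ with weights $w:\Delta\to\mathbb{Z}$,
and a partition $\Obs$ of $Q$ into \emph{observations}. Every state must have an
outgoing transition on every letter. The game is \emph{blind} if $\Obs=\{Q\}$.
We write $w_{\max}$ for the largest absolute value of a weight.

\paragraph*{Plays and strategies}
A \emph{play} is an infinite path $q_0\sigma_0q_1\sigma_1\dots$ along $\Delta$,
and a \emph{prefix} is a finite one. The \emph{energy level} $\el(\pi)$ of a
prefix $\pi$ is the sum of its weights. Replacing each state of $\pi$ by its
observation, and keeping the letters, gives its \emph{observation sequence}. An
\emph{observation-based strategy} maps observation sequences to letters. A
prefix is \emph{consistent} with it if each of its letters is the one prescribed
at that point. The strategy is \emph{winning} with credit $c_0\in\N$ if
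$c_0+\el(\pi)\ge0$ for every consistent prefix $\pi$. We say that Eve
\emph{wins} if such a strategy exists.

\begin{problem}[Fixed initial credit problem]
Given $G$ and $c_0$, does Eve win $G$ with credit $c_0$?
\end{problem}

\paragraph*{The complexity class}
Let $F_0(x)=x+1$, $F_{i+1}(x)=F_i^{x+1}(x)$ and $\Ack(x)=F_x(x)$, where
exponents denote iteration. The value $F_i(x)$ exceeds $x$ and is non-decreasing
in both $i$ and $x$. Also, $F_1(x)=2x+1$ and $F_2(x)\ge2^x$. The class \ACK\
consists of the problems decidable in time $\Ack(g(n))$ on inputs of length $n$,
for some primitive-recursive $g$. Hardness refers to primitive-recursive
many-one reductions~\cite{schmitz16}.

Elementary overheads are harmless. If $e$ is bounded by a tower of exponentials
of fixed height, then $e\le F_2^h$ for some $h$. Hence, for all
$m\ge\max\{h,2\}$,
\begin{equation}\label{eq:absorb}
  e(\Ack(m))\le F_m^{h+1}(m)\le F_{m+1}(m)\le\Ack(m+1).
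\end{equation}

\section{Upper bound}
We fix $G$ and $c_0$, and let $N=|Q|+c_0+w_{\max}$. We will show that Eve wins
as soon as she can survive $\Ack(4^N)$ rounds.

\subsection{Reduction to a finite horizon}
\paragraph*{Beliefs}
A \emph{belief} is a partial function $f$ from $Q$ to $\mathbb{Z}$ with
non-empty domain $\supp(f)$. The initial belief $f_0$ is defined only at $q_0$,
where it has value $c_0$. Given $f$, a letter $\sigma$ and an observation $o$,
consider the partial function
\[
  o\ni q\;\longmapsto\;
  \min\{f(p)+w(p,\sigma,q)\mid p\in\supp(f),\ (p,\sigma,q)\in\Delta\},
\]
which is undefined where the set is empty. If its domain is non-empty, we call
it a \emph{$\sigma$-successor} of $f$. We write $f\preceq g$ if $f$ and $g$ have
the same domain and $f\le g$ on it.

Let $W_0$ be the set of all beliefs. Let $W_{k+1}$ be the set of non-negative
beliefs $f$ for which there is a letter $\sigma$ such that all
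$\sigma$-successors of $f$ are in $W_k$. By induction, $W_{k+1}\subseteq W_k$.
Also by induction, every $W_k$ is upward closed: if $f\preceq g$, then each
$\sigma$-successor of $g$ lies above the $\sigma$-successor of $f$ for the same
observation.

\begin{lemma}\label{lem:beliefs}
Eve wins if and only if $f_0\in\bigcap_kW_k$.
\end{lemma}
\begin{proof}
For the observation sequence $h$ of a prefix, let $f_h(q)$ be the least value of
$c_0+\el(\pi)$ over the prefixes $\pi$ which have observation sequence $h$ and
end in $q$. The shortest $h$ gives $f_0$, and the $\sigma$-successors of $f_h$
are exactly the beliefs $f_{h\sigma o}$. Consistency of a prefix depends only on
its observation sequence. So a strategy is winning if and only if $f_h$ is
non-negative for every consistent $h$. In that case, induction on $k$ puts all
these beliefs in $W_k$.

Conversely, let $f\in\bigcap_kW_k$. Some letter $\sigma$ witnesses
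$f\in W_{k+1}$ for infinitely many $k$, so all $\sigma$-successors of $f$ are in
$\bigcap_kW_k$. By always playing such a letter, Eve keeps her belief in this
intersection, and thus non-negative.
\end{proof}

Call a sequence $f_0,\dots,f_{k-1}$ of non-negative beliefs a \emph{bad path} if
it starts with the initial belief, each further term is a successor of the
previous one, and $f_i\not\preceq f_j$ whenever $i<j$.

\begin{lemma}\label{lem:bad-path}
If $f_0\in W_k\setminus W_{k+1}$, then there is a bad path with $k$ terms.
\end{lemma}
\begin{proof}
Let $f\in W_j\setminus W_{j+1}$ with $j\ge1$. Then $f$ is non-negative and, for
some $\sigma$, all its $\sigma$-successors are in $W_{j-1}$. One of them is
outside $W_j$, since $f\notin W_{j+1}$. Iterating from $f_0$ gives successive
beliefs $f_i\in W_{k-i}\setminus W_{k-i+1}$ for $0\le i<k$. For $i<j$, the
upward-closed set $W_{k-i}$ contains $f_i$ but not $f_j$. Hence
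$f_i\not\preceq f_j$.
\end{proof}

\subsection{An Ackermann bound on the horizon}\label{sec:bound}
We first bound lexicographic descents, and then turn each bad path into one.

\begin{lemma}\label{lem:lex}
Let $d,x\in\N$, and let $\mathbf{v}_0>\dots>\mathbf{v}_{k-1}$ be a
lexicographically decreasing sequence in $\N^d$. If for each $i$ the entries of
$\mathbf{v}_i$ are at most $2^ix$, then $2^kx\le F_{d+1}(x)$.
\end{lemma}
\begin{proof}
We use induction on $d$. If $d=0$, then $k\le1$, and $2x\le F_1(x)$. Otherwise,
cut the sequence into maximal blocks with constant first entry. This entry
starts at most at $x$ and never grows, so there are at most $x+1$ blocks. For a
block $\mathbf{v}_i,\dots,\mathbf{v}_{j-1}$, drop the first entry and apply the
induction hypothesis with $2^ix$ in place of $x$. This gives
$2^jx\le F_d(2^ix)$. Composing over all blocks, we get
$2^kx\le F_d^{x+1}(x)=F_{d+1}(x)$.
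\end{proof}

\begin{lemma}\label{lem:length}
Every bad path has fewer than $\Ack(4^N)$ terms.
\end{lemma}
\begin{proof}
Let $f_0,\dots,f_{k-1}$ be a bad path and let $x=4^N$. A \emph{slice} is the set
of all non-negative beliefs which have a given domain and take given values at
some of its states. The other states of the domain are \emph{free}, and their
number is the \emph{dimension} of the slice. We build lists
$\Lambda_0,\dots,\Lambda_{k-1}$ of slices such that $\Lambda_i$ covers
$f_i,\dots,f_{k-1}$.

The list $\Lambda_0$ has one slice for each domain, with all states free. To
obtain $\Lambda_{i+1}$, choose a slice of $\Lambda_i$ which contains $f_i$.
Replace it by all the slices obtained from it by fixing one free state $q$ to a
value in $\{0,\dots,f_i(q)-1\}$. If $j>i$ and $f_j$ lies in the removed slice,
then $f_i\not\preceq f_j$ gives $f_j(q)<f_i(q)$ for some state $q$, which must
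be free. So $f_j$ is still covered.

The values of $f_i$ are at most $c_0+iw_{\max}\le N(i+1)$. Step $i$ therefore
adds at most $N^2(i+1)\le2^ix$ slices. Since $|\Lambda_0|\le x$, we have
$|\Lambda_i|\le2^ix$ for all $i$. Let $\mathbf{v}_i\in\N^{|Q|+1}$ count the
slices of $\Lambda_i$ by dimension, highest dimension first. Each step trades a
slice for slices of lower dimension, so these vectors decrease
lexicographically. By Lemma~\ref{lem:lex},
$k<2^kx\le F_{|Q|+2}(x)\le\Ack(x)$.
\end{proof}

\begin{theorem}\label{thm:upper}
The fixed initial credit problem is in \ACK.
\end{theorem}
\begin{proof}
Let $K=\Ack(4^N)$. By Lemmas~\ref{lem:bad-path} and~\ref{lem:length}, if $f_0$
is outside some $W_k$, then it is outside $W_K$. So, by
Lemma~\ref{lem:beliefs}, Eve wins if and only if $f_0\in W_K$.

Unfolding the definition of $K$ computes it in time polynomial in $K$, as there
are at most $K$ calls to $F_0$ and the recursion depth is at most $K$. Unfolding
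the definition of $W_K$ then explores a tree of depth $K$ and degree at most
$|\Sigma||Q|$, with numbers of absolute value at most $N(K+1)$. The total time
is elementary in $K$ and the length of the input. Even with numbers written in
binary, $N$ is at most exponential in that length, so~\eqref{eq:absorb} gives
the claim.
\end{proof}

\section{Lower bound}
We first choose the source problem. We then note that blind games can execute
simple programs, and write the one program that we need.

\subsection{Minsky machines}
A \emph{Minsky machine} $M$ has a finite set $S$ of states, distinct initial and
final states $s_I,s_F\in S$, a finite set $C$ of counters, and a set of
transitions $(p,\iota,c,q)\in S\times\{\inc,\dec,0?\}\times C\times S$. Such a
transition leads from $p$ to $q$. It increments $c$, decrements $c$ (which must
be positive), or checks that $c$ is zero, respectively. A \emph{run} starts in
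$s_I$ with all counters zero. It is \emph{halting} if it ends in $s_F$.

We use the classical simulation of Turing machines~\cite{minsky67,fmr68}, which
stores each half of each tape as a number in a fixed base and uses a spare
counter to multiply and divide by the base. For a fixed deterministic Turing
machine $T$, it turns an input $u$, in polynomial time, into a deterministic
Minsky machine which loads $u$ and then simulates $T$ on it. For
$\tau\ge|u|+1$, loading and simulating $\tau$ steps takes $2^{O(\tau)}$ steps.

\begin{lemma}\label{lem:gap}
For every language $L\in\ACK$ there is a primitive-recursive map
$u\mapsto(M,n)$ with the following properties.
\begin{itemize}
\item If $u\in L$, then $M$ has a halting run of length at most $\Ack(n)$ which
  ends with all counters zero.
\item If $u\notin L$, then $M$ has no halting run of any length.
\end{itemize}
\end{lemma}
\begin{proof}
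Let $T$ decide $L$ in time $\Ack(g(|u|))$, with $g$ primitive recursive, and let
$M$ simulate $T$ on $u$. If $T$ accepts, $M$ empties its counters and enters
$s_F$. If $T$ rejects, $M$ blocks in another state. Put $m=g(|u|)+|u|+m_0$,
where $m_0$ is a large constant depending on $T$. Then $M$ stops within
$2^{O(\Ack(m))}$ steps, and by~\eqref{eq:absorb} we may take $n=m+1$.
\end{proof}

\subsection{Blind games as register programs}
A \emph{register program} has a finite set $R$ of integer registers, each with
initial value $0$ or $1$, and a finite alphabet $\Sigma$. Each letter has, for
every register $r$, exactly one assignment $r:=r'+k$ with $r'\in R$ and
$k\in\{-1,0,1\}$. Reading the letter executes its assignments simultaneously. A
finite or infinite word is \emph{legal} if no register becomes negative while it
is read.

\begin{lemma}\label{lem:program}
From a register program one can construct, in polynomial time, a blind game with
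weights in $\{-1,0,1\}$ which Eve wins with credit $0$ if and only if the
program has an infinite legal word.
\end{lemma}
\begin{proof}
The states are the registers, the initial state $q_0$, and a sink $\top$. On
each letter $\sigma$ there is
\begin{itemize}
\item a transition from $q_0$ to each register, weighted by its initial value;
\item a transition from $r'$ to $r$ of weight $k$, for each assignment
  $r:=r'+k$ of $\sigma$;
\item a transition of weight $0$ from every state to $\top$.
\end{itemize}
As the game is blind, a strategy amounts to an infinite word
$\sigma_0\sigma_1\dots$. By induction on $i$, exactly one prefix labelled
$\sigma_0\dots\sigma_i$ ends in a given register $r$, and its energy level is
the value of $r$ after reading $\sigma_1\dots\sigma_i$. Transitions to $\top$
leave the energy level unchanged. So the strategy is winning if and only if
$\sigma_1\sigma_2\dots$ is legal.
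\end{proof}

\subsection{Pumping and simulating}
Fix a Minsky machine $M$ and $n\in\N$. The program $P_{M,n}$ has registers
$a_0,\dots,a_{n+1}$, a timer $t$, a register $z$ which always holds $0$, and one
register for each counter and each state of $M$. Initially, $a_0,\dots,a_{n+1}$
and $s_F$ hold $1$, and all other registers hold $0$.

The state registers carry a \emph{token}: one of them holds $1$ and the rest
hold $0$. We write $\move(p,q)$ for the assignments $q:=p$ and $s:=p-1$ for all
$s\in S\setminus\{q\}$. If the token is on $p$, they put it on $q$. If it is
not, they make a register negative, since $|S|\ge2$.

The letters are $\pump_0,\dots,\pump_n$, the transitions of $M$, and a restart
letter $\#$. Figure~\ref{fig:program} gives their assignments. The register
$a_0$ is a budget: the pump raises it, and the counters borrow from it.

\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
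\begin{tabular}{l|lll}
Letter & \multicolumn{3}{l}{Assignments}\\ \hline
$\pump_j$ & \multicolumn{3}{l}{$a_{j+1}:=a_{j+1}-1$,\quad $a_j:=a_0+1$}\\
$(p,\inc,c,q)$ & $\move(p,q)$, & $t:=t-1$, & $c:=c+1$,\quad $a_0:=a_0-1$\\
$(p,\dec,c,q)$ & $\move(p,q)$, & $t:=t-1$, & $c:=c-1$,\quad $a_0:=a_0+1$\\
$(p,0?,c,q)$ & $\move(p,q)$, & $t:=t-1$, & $c:=z$\\
$\#$ & $\move(s_F,s_I)$, & $t:=a_0$, & $c:=z$ for all $c\in C$
\end{tabular}
\caption{The program $P_{M,n}$. Registers which are not assigned keep their
values.}
\label{fig:program}
\end{figure}

\begin{lemma}\label{lem:pump}
Let $0\le j\le n$. Suppose that all registers are non-negative, $a_0=x$ and
$a_{j+1}\ge1$. From these values, some legal word sets $a_0$ to $F_j(x)$, lowers
$a_{j+1}$ by one, and changes no register outside $a_0,\dots,a_{j+1}$.
\end{lemma}
\begin{proof}
We use induction on $j$. For $j=0$, read $\pump_0$. For $j\ge1$, read $\pump_j$,
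which lowers $a_{j+1}$ and sets $a_j$ to $x+1$. We can then apply the case $j-1$
exactly $x+1$ times, which sets $a_0$ to $F_{j-1}^{x+1}(x)=F_j(x)$.
\end{proof}

\begin{lemma}\label{lem:complete}
If $M$ has a halting run $\rho$ of length at most $\Ack(n)$ which ends with all
counters zero, then $P_{M,n}$ has an infinite legal word.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:pump} for $j=0,1,\dots,n$ in turn. This is possible because
$a_{j+1}$ still holds its initial value when its turn comes. Each application
raises $a_0$. So $a_0\ge n$ before the last one, and afterwards $a_0$ has a
value $B\ge F_n(n)\ge|\rho|$.

Now read $(\#\rho)^\omega$. The letter $\#$ sets $t$ to $B$ and moves the token
to $s_I$. Along $\rho$, the token and the counter registers follow the run, and
each letter lowers $t$ and $a_0$ by at most one. Hence no register becomes
negative. The sum $a_0+\sum_{c\in C}c$ stays equal to $B$, since only counters
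which hold zero are reset. After $\rho$, the token is thus back on $s_F$, the
counters are zero and $a_0=B$, so the argument repeats.
\end{proof}

\begin{lemma}\label{lem:sound}
If $P_{M,n}$ has an infinite legal word, then $M$ has a halting run.
\end{lemma}
\begin{proof}
Along the word, consider the rank
\[
  \Bigl(a_{n+1},\ \dots,\ a_1,\ a_0+\sum_{c\in C}c\Bigr)\in\N^{n+2},
\]
ordered lexicographically. Every letter $\pump_j$ lowers it strictly. Increments
and decrements preserve it. Zero-checks and $\#$ lower its last entry by the
amount that they erase from the counters, and preserve the other entries. The
order is well founded, so the rank is constant from some point on. After that
point there is no pumping, and every zero-check finds its counter at zero.

Every transition of $M$ lowers $t$, so $\#$ occurs infinitely often. Take two
consecutive occurrences after that point. The first one sets the counters to
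zero and puts the token on $s_I$. Each letter between the two is a transition of
$M$. By legality, it leaves the state which holds the token, and if it is a
decrement then its counter is positive. As the zero-checks are also correct,
these letters form a run of $M$. The second $\#$ is legal, so this run ends in
$s_F$.
\end{proof}

\begin{theorem}\label{thm:lower}
The fixed initial credit problem is \ACK-hard, even for blind games with weights
in $\{-1,0,1\}$ and initial credit $0$. Together with Theorem~\ref{thm:upper},
it is therefore \ACK-complete.
\end{theorem}
\begin{proof}
Let $L\in\ACK$. Map an input $u$ to the pair $(M,n)$ of Lemma~\ref{lem:gap}, and
then to the game which Lemma~\ref{lem:program} builds from $P_{M,n}$. This map
is primitive recursive. If $u\in L$, then Eve wins by Lemma~\ref{lem:complete}.
If Eve wins, then $M$ has a halting run by Lemma~\ref{lem:sound}, and so
$u\in L$.
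\end{proof}

\end{document}
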